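# Approximate Principal Direction Trees Can Be Exponentially Deeper Than Both RP and PCA Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate principal direction (APD) tree chooses each splitting plane by applying $t$ power iterations to a random vector. These trees were proposed as a compromise between random projection (RP) trees and PCA trees. We show that they can be exponentially worse than both. For each $1\le t\le d$ there is a data set in $\mathbb R^d$ on which RP and PCA trees remove 99% of the quantization error in $O(\log d)$ levels, while the APD tree retains 90% of it for $\Omega(d^{2t/(2t+1)})$ levels.

More generally, matching a PCA tree of depth $L$ can take $\Omega(d^{2t/(2t+1)}L^{1/(2t+1)})$ levels, however the splitting thresholds are chosen. We give a threshold rule showing that this bound is optimal up to a factor $O(t)$.

## 1. Introduction

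A *spatial partition tree* quantizes a data set by cutting it recursively and replacing each point with the mean of its cell. Depth $\ell$ costs $2^\ell$ cells, so the depth needed to reach a given error is the main measure of a splitting rule.

RP trees cut along a random direction (Dasgupta & Freund, 2008). PCA trees cut along the top eigenvector of the cell's covariance matrix (Verma et al., 2009). McCartin-Lim, McGregor and Wang (2012) joined the two through APD trees, for which $t=0$ is the RP rule and $t\to\infty$ is the PCA rule. They proved that $O(\log d)$ iterations recover the PCA guarantee for a single split in intrinsic dimension $d$. They also argued that slow convergence of the power method is harmless, since directions of nearly equal variance serve equally well.

It is natural to hope for more: that on each data set the whole APD tree is nearly as good as the PCA tree, or at least as good as the worse of the RP and PCA trees.

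**A lower bound.** Both hopes fail, as Table 1 shows. In our example a few *guide* coordinates determine the cluster of a point, and many *decoy* coordinates have slightly smaller variance. Cutting a guide or a decoy brings about the same immediate gain, but only guide cuts lead to cells where later gains are large. PCA follows the guides. RP separates the clusters directly. Power iteration suppresses the directions in which the clusters differ, yet cannot pick out the guides from the decoys.

| Rule | Levels to halve the expected error |
|---|---|
| RP | $O(\log d)$ |
| APD, $t=1$ | $\Omega(d^{2/3}\log^{1/3}d)$ |
| APD, $t=2$ | $\Omega(d^{4/5}\log^{1/5}d)$ |
| APD, $\log d\le t\le d$ | $\Omega(d)$ |
| PCA | $O(\log d)$ |

*Table 1.* Depths on our data sets. The data set depends on $t$, and the RP and PCA bounds hold on all of them.

**Earlier work.** Verma et al. (2009) caution, in discussing 2-means trees, that a better greedy split need not give a better tree. Simchowitz et al. (2018) bound the number of matrix-vector products needed to find the top eigenvectors of one matrix, which does not by itself bound quantization error. We know of no published lower bound on the depth of APD trees.

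Our proof borrows several techniques. The random code is analyzed by soft covering (Wyner, 1975), made uniform over an adversary's choices as in (Cuff, 2016; Goldfeld et al., 2016). We track the information in adaptive measurements in the spirit of (Price & Woodruff, 2013; Simchowitz et al., 2018). The potential functions in Sections 4.4 and 5 follow the analysis of decision trees by Kearns & Mansour (1999).

**Outline.** Section 2 fixes definitions. Section 3 describes the data set and states the results. Section 4 analyzes the three trees on it, and Section 5 proves the matching upper bound.

## 2. Preliminary Definitions

### 2.1. Diameter, Error and Dimension

For a finite set $S$, let $\Delta(S)$ be its diameter and $C$ its covariance matrix, and put $\operatorname{var}(S)=\operatorname{tr}C$. The *average diameter* $\Delta_a(S)$ is the root mean square distance between two independent uniform points of $S$, so $\Delta_a^2(S)=2\operatorname{var}(S)$.

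**Definition 2.1** (VQ error). *If a tree has cells $S_1,S_2,\dots$ at depth $\ell$, then*
$$VQ_\ell=\sum_i\frac{|S_i|}{|S|}\operatorname{var}(S_i).$$

Cells with at most one point are left unsplit. The error is nonincreasing in $\ell$, and $VQ_0=\operatorname{var}(S)$.

**Definition 2.2** (Local covariance dimension). *A set has local covariance dimension $(d,\delta)$ if the $d$ largest eigenvalues of its covariance matrix account for at least a $1-\delta$ fraction of the trace.*

Every subset of $\mathbb R^d$ has this property for every $\delta$.

### 2.2. Splitting Rules

We use the template of (McCartin-Lim et al., 2012). A cell with $\Delta^2>c\Delta_a^2$ is said to have outliers, and is split by the sphere of median radius about its mean. Any other cell is split at the median of $p\cdot x$. With $g$ a fresh standard Gaussian vector and $C$ the covariance of the cell, the rules are:

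1. **RP rule:** $p=g$.
2. **PCA rule:** $p$ is the top eigenvector of $C$.
3. **APD rule:** $p=C^tg$.

We assume $c\ge4$, since the known contraction factor $\frac12+\frac2c$ for sphere splits is useless otherwise. We use only that a sphere split requires $\Delta^2>4\Delta_a^2$. Our lower bound therefore also covers the fast outlier test of that paper, and trees with no sphere splits. It holds for the following wider class.

**Definition 2.3.** *In a $(t,T)$-APD tree, each node chooses a number of iterations between $t$ and $T$ before drawing its vector $g$. It may then cut at any threshold that depends on the data and on the vectors drawn so far.*

### 2.3. Two Standard Facts

**Proposition 2.1** (Brascamp & Lieb, 1976). *A standard Gaussian vector conditioned on a convex set of positive measure has covariance $\preceq I$.*

**Proposition 2.2** (Haussler, 1995). *For any probability measure $\nu$ and $0<\delta<1$, a class of sets of VC dimension $v$ has a $\delta$-net of size at most $e(v+1)(2e/\delta)^v$ in the distance $\nu(A\triangle A')$.*

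## 3. The Construction

Write
$$H=d^{\frac{2t}{2t+1}}L^{\frac1{2t+1}}.$$
We use two large absolute integer constants. The first, $\kappa_0\ge4$, is fixed in Section 4.2, and $\kappa$ is then taken sufficiently large. Let $d\ge2$, and let $t,T,L,\ell$ be integers with
$$1\le t\le T\le d,\qquad \kappa\log_2 d\le L\le\ell\le H/\kappa. \tag{1}$$
These conditions imply that $H\le d$ and that $d$ is large.

### 3.1. Guides, Decoys and Codewords

Set
$$n=\kappa_0\ell,\quad b=\lfloor\log_2d\rfloor-1,\quad a=L-b,\quad m=2^b-b-1,\quad \rho=\tfrac12(L/d)^{\frac1{2t+1}}.$$
Then $n\le d/8$ and $d/5\le m\le d/2$. Moreover,
$$\rho\le\tfrac12,\qquad \rho m\ge H/10,\qquad m\rho^{2t+1}\le L. \tag{2}$$
We work in $\mathbb R^{n+m}$, since padding with zeros affects none of the rules. The first $L$ coordinates are *guides*, the next $n-L$ are *decoys*, and the last $m$ are *code coordinates*.

**The code.** For $v\in\{\pm1\}^b$, let $\chi(v)\in\{\pm1\}^m$ list the products $\prod_{i\in\alpha}v_i$ over all $\alpha\subseteq[b]$ with $|\alpha|\ge2$. For each $j\in\{\pm1\}^a$, independently draw a uniformly random orthogonal matrix $O_j$ and a scalar $r_j>0$ with $mr_j^2\sim\chi^2_m$. A *label* $z=(j,v)\in\{\pm1\}^L$ has *prefix* $j$ and *codeword*
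$$y_z=r_jO_j\chi(v).$$
Each codeword is a standard Gaussian vector, and codewords with different prefixes are independent.

**The points.** For $u\in\mathbb R^n$, let $z(u)$ be the signs of its first $L$ coordinates, and put $\psi(u)=(u,y_{z(u)})$. Draw $4^n$ independent vectors from $N(0,I_n)$ conditioned on $\|u\|^2\le4n$. Let $U$ consist of all $2^n$ coordinatewise sign changes of each one. The data set is
$$S=\{\Sigma^{1/2}\psi(u):u\in U\},\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_L^2,\ I_{n-L},\ \rho I_m),$$
where $\sigma_i^2=1+\frac1T\left(1-\frac i{2L}\right)$. Lemma 4.2 will fix one outcome of the random choices.

### 3.2. Comparison Between Splitting Rules

The earlier guarantees concern one split of a cell with no outliers and local covariance dimension $(d,\delta)$, for a small constant $\delta$. Let $k=\sum_{i\le d}\lambda_i/\lambda_1$, where $\lambda_1\ge\lambda_2\ge\cdots$ are its eigenvalues. The fraction of variance removed is

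- $\Omega(1/d)$ in expectation for RP (Dasgupta & Freund, 2008),
- $\Omega(1/k^2)$ for PCA (Verma et al., 2009), and
- $\Omega(k^{-2}d^{-2/(2t+1)})$ with probability $0.99$ for APD (McCartin-Lim et al., 2012).

The last two bounds agree once $t\ge\log d$. Our main result shows that this agreement does not extend to the trees themselves.

**Theorem 3.1** (Main Result). *Under (1), there is a set $S\subset\mathbb R^d$ of $2^{O(\ell)}$ points with $\Delta^2(S)\le3VQ_0$ such that:*

1. **APD rule:** *every $(t,T)$-APD tree has $\mathbb E\,VQ_\ell\ge0.9\,VQ_0$.*
2. **PCA rule:** *$VQ_L\le\kappa\frac{\ell}{H}VQ_0$.*
3. **RP rule:** *$\mathbb E\,VQ_{\kappa L}\le\kappa\frac{\ell}{H}VQ_0$.*

Take $L=\lceil\kappa\log_2d\rceil$ with $d$ large. The choice $\ell=\lfloor H/(100\kappa)\rfloor$ gives Table 1. The choice $\ell=\kappa L$ compares the three trees at the same logarithmic depth, on a data set of polynomial size. There the APD error exceeds both other errors by a factor $\Omega((d/\log d)^{2t/(2t+1)})$.

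For the converse, let $\mathrm{OPT}_L$ be the least mean squared distance from $S$ to a set of $2^L$ centers. It is at most the error of any tree of depth $L$.

**Theorem 3.2.** *For each $t\ge1$ there is a threshold rule for the APD direction $C^tg$, using no sphere splits, with the following property. Let $1\le L\le d$ and $0<\varepsilon<1$. If every cell has local covariance dimension $(d,\varepsilon^4/6400)$, then at depth $\ell=O(tH/\varepsilon^5)$,*
$$\mathbb E\,VQ_\ell\le\mathrm{OPT}_L+2\varepsilon\Delta^2(S).$$

Thus, for $\kappa\log_2d\le L\le H/(2\kappa)$, the worst-case depth that APD directions need to come within $\Delta^2(S)/10$ of the depth-$L$ PCA tree lies between $\Omega(H)$ and $O(tH)$.

## 4. Theoretical Analysis of the Construction

The codeword of a point is a function of its guides. We will show that the APD tree nevertheless sees almost the same covariances as if the code coordinates were independent Gaussian noise. While this remains so, its cuts reveal little about the guides and code, which in turn keeps the covariances close.

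Unless stated otherwise, we describe cells in the *standard coordinates* $\Sigma^{-1/2}x$. Let $\mu$ be the uniform measure on $\psi(U)$ and let $\gamma=N(0,I_{n+m})$. Let $P$ be the projection onto the guide and code coordinates. For $\xi\sim\gamma$, write $s=P\xi$ and $\gamma_s(A)=\mathbb P[\xi\in A\mid s]$.

**Definition 4.1.** *A set $A$ is* faithful *if $\mu(A)\ge0.99\gamma(A)>0$ and the covariances of $\mu(\cdot\mid A)$ and $\gamma(\cdot\mid A)$ differ by at most $d^{-2}$ in operator norm. The* leakage *of a partition $\mathcal P$ is*
$$\operatorname{leak}(\mathcal P)=\sum_{A\in\mathcal P:\ \gamma(A)>0}\frac{\mathbb E\,\gamma_s(A)^{5/4}}{\gamma(A)^{1/4}}.$$

### 4.1. Choosing the Code

Let $\mathcal A$ be the class of intersections of at most $\ell$ open or closed halfspaces.

**Lemma 4.1.** *Let $\nu_1,\dots,\nu_N$ be independent random probability measures on $\mathbb R^{n+m}$, with $2\le N\le4^d$. Let $f$ take values in $[0,1]$, let $\tau\ge2^{-d}$, and put $F_i(A)=\min(\int_Af\,d\nu_i,\tau)$. Then*
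$$\mathbb E\sup_{A\in\mathcal A}\Big|\frac1N\sum_i\big(F_i(A)-\mathbb EF_i(A)\big)\Big|=O\big(\tau d^{3/2}N^{-1/2}\big).$$

*Proof.* By symmetrization, the left side is at most $2\,\mathbb E\sup_A|\frac1N\sum_i\epsilon_iF_i(A)|$, where the $\epsilon_i$ are independent random signs. Condition on the $\nu_i$ and let $\nu$ be their average. Then
$$\frac1N\sum_i|F_i(A)-F_i(A')|\le\nu(A\triangle A').$$
Put $\delta=\min(\tau,1)/N\ge 8^{-d}$. Halfspaces have VC dimension at most $d+1$. Applying Proposition 2.2 to each halfspace with accuracy $\delta/\ell$ gives a $\delta$-net of $\mathcal A$ of size $e^{O(d^3)}$. By the sub-Gaussian maximal inequality, the expected maximum over the net is $O(\tau\sqrt{d^3/N})$. Passing to all of $\mathcal A$ adds at most $\delta$. □

Put $R=\sqrt{2\rho m}$.

**Lemma 4.2.** *With positive probability, all of the following hold.*

*(a) Every $r_j^2\le1.01$, and $\sqrt\rho\,\|y_z-y_{z'}\|=(1\pm10^{-3})R$ whenever $z\ne z'$.*

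*(b) The first and second moments of $(|u_1|,\dots,|u_n|)$ over $U$ are within $d^{-5}$ of their values for $u\sim N(0,I_n)$.*

*(c) In every partition $\mathcal P\subseteq\mathcal A$ of $\mathbb R^{n+m}$ with at most $2^\ell$ cells and $\operatorname{leak}(\mathcal P)\le e^{L/50}$, the unfaithful cells have total $\gamma$-measure at most $2/d$.*

*Proof.* For labels with different prefixes, $\|y_z-y_{z'}\|^2\sim2\chi_m^2$. For distinct labels with the same prefix, $\chi(v)\cdot\chi(v')=-1-v\cdot v'$, so the squared distance is $r_j^2(2m\pm2(b+1))$. Hence (a) fails with probability at most $4^Le^{-\Omega(m)}$, which is negligible because $L\le d/\kappa$.

The conditioning on $\|u\|^2\le4n$ removes an event of probability at most $e^{-n/2}$, and changes each moment in (b) by $e^{-\Omega(n)}$. By Hoeffding's inequality, (b) also fails with negligible probability.

For (c), consider the at most $d^2$ monomials $\phi$ of degree at most two, including $\phi=1$. Let $\bar\phi$ be $\phi$ clipped to $[-2d,2d]$, and let $\mathcal F$ consist of the functions $\frac12\pm\bar\phi/(4d)$. This family is closed under $f\mapsto1-f$.

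*Step 1: the code.* Given the code, let $\mu_0$ be the law of $\psi(u)$ for $u\sim N(0,I_n)$, and let $\nu_j$ be that law conditioned on prefix $j$. The $\nu_j$ are independent random measures with average $\mu_0$, and $\mathbb E\mu_0=\gamma$.

Apply Lemma 4.1 to every $f\in\mathcal F$ and every $\tau\in\{2^{L/4-i}:0\le i\le\ell\}$. By Markov's inequality, with probability at least $1/2$ all the suprema are at most $d^5\tau2^{-a/2}\le d^6\tau2^{-L/2}$. Fix a code for which this and (a) hold.

The decoys are independent of the guides and the code. Therefore $\nu_j(A)$ is the conditional expectation of $\gamma_s(A)$ given the code and the prefix, and Jensen's inequality gives
$$2^{-a}\sum_j\mathbb E(\nu_j(A)-\tau)_+\le\mathbb E(\gamma_s(A)-\tau)_+.$$
Since $x\ge\min(x,\tau)=x-(x-\tau)_+$, our code satisfies, for all these $f,\tau$ and all $A\in\mathcal A$,
$$\int_Af\,d(\gamma-\mu_0)\le\mathbb E(\gamma_s(A)-\tau)_++d^6\tau2^{-L/2}. \tag{3}$$

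Now take $\mathcal P$ as in (c). For each cell use the least allowed $\tau_A\ge2^{L/4}\gamma(A)$, so that $\sum_A\tau_A\le3\cdot2^{L/4}$. As $(x-\tau)_+\le x^{5/4}\tau^{-1/4}$, the right sides of (3) sum to at most
$$2^{-L/16}e^{L/50}+3d^62^{-L/4}\le d^{-14}.$$
The left sides, taken over all cells for both $f$ and $1-f$, sum to zero. Their positive parts sum to at most $2d^{-14}$. Hence
$$\sum_{A\in\mathcal P}\Big|\int_Af\,d(\gamma-\mu_0)\Big|\le4d^{-14}.$$

*Step 2: the sample.* Apply Lemma 4.1 again, with $\tau=1$ and $N=4^n$. This time $\nu_i$ is uniform on the image under $\psi$ of the sign changes of the $i$th sampled vector. With probability at least $1/2$, the supremum is at most $d^52^{-n}$ for every $f\in\mathcal F$. Fix a sample for which this and (b) hold. Accounting for the conditioning on $\|u\|$,
$$\sum_{A\in\mathcal P}\Big|\int_Af\,d(\mu-\mu_0)\Big|\le2e^{-n/2}+d^52^{\ell-n}\le d^{-14}.$$

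*Step 3: covariances.* For $f=\frac12+\bar\phi/(4d)$ we have $\bar\phi=2d\,(f-(1-f))$. On the support of $\mu$ the squared norm is at most $2d$, so $\bar\phi=\phi$ there. Also $\int|\phi-\bar\phi|\,d\gamma=e^{-\Omega(d)}$. Thus the numbers $\operatorname{err}(A)=\max_\phi|\int_A\phi\,d(\mu-\gamma)|$ sum to at most $d^{-9}$ over $\mathcal P$.

Discard the cells with $\operatorname{err}(A)>d^{-8}\gamma(A)$ and those with $\mathbb E[\|\xi\|^2\mid \xi\in A]>d^2$. Each group has $\gamma$-measure at most $1/d$. Every remaining cell of positive measure has $\mu(A)=(1\pm d^{-8})\gamma(A)$. Its conditional first moments under the two measures are $O(d)$ and differ by $O(d^{-7})$, and its conditional second moments differ by $O(d^{-6})$. The covariances therefore differ by $O(d^{-5})$ in operator norm, and the cell is faithful. □

From now on $S$ is fixed as in Lemma 4.2. It has $8^n$ points. In the original coordinates, each point with label $z$ lies within $\sqrt{8n}\le10^{-3}R$ of $(0,\sqrt\rho\,y_z)$. Consequently,
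$$\|x-x'\|\le0.002R\ \text{ for equal labels},\qquad\|x-x'\|=(1\pm0.003)R\ \text{ otherwise}. \tag{4}$$
All labels are equally frequent, so $0.99\rho m\le VQ_0\le1.01\rho m$ and $\Delta^2(S)\le3VQ_0$.

### 4.2. APD Trees

Consider a cell cut out by hyperplanes with successive normals $q_1,\dots,q_i$. Run Gram–Schmidt on their decoy parts, carrying the other coordinates along. This gives vectors $e_h+w_h$ with the same successive spans as the $q_h$. Here the $e_h$ are orthonormal decoy vectors and $w_h=Pw_h$. Define the *exposure* of the cell by
$$\Phi=\sum_{h\le i}\|w_h\|^2,$$
with $\Phi=\infty$ if the decoy parts are linearly dependent.

**Lemma 4.3.** *If every leaf of a finite hyperplane tree has exposure at most $\Phi_0$, then the partition into leaves has leakage at most $e^{\Phi_0}$.*

*Proof.* Send $\xi\sim\gamma$ down the tree and record $o_h=(e_h+w_h)\cdot\xi$ at each step. This record determines the path. Given $s$ and the earlier entries, $o_h\sim N(w_h\cdot s,1)$. Thus after $h$ steps the posterior of $s$, on the range of $P$, is $N(\eta_h,\Gamma_h)$ with
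$$\Gamma_h=\Big(I+\sum_{i\le h}w_iw_i^T\Big)^{-1}.$$
Given the past, $\eta_h-\eta_{h-1}\sim N(0,\Gamma_{h-1}-\Gamma_h)$. Let $\eta,\Gamma$ be the values at the leaf, and note that $\operatorname{tr}(I-\Gamma)\le-\ln\det\Gamma\le\Phi_0$.

We bound $\eta$ by the method of mixtures (de la Peña et al., 2004). For every fixed vector $y$, the exponential martingale gives $\mathbb E\exp(y\cdot\eta-\frac12y^T(I-\Gamma)y)=1$. Averaging over standard Gaussian $y$ gives
$$\mathbb E\Big[\det(2I-\Gamma)^{-1/2}\exp\big(\tfrac12\eta^T(2I-\Gamma)^{-1}\eta\big)\Big]=1.$$
Since $\det(2I-\Gamma)\le e^{\Phi_0}$, it follows that $\mathbb Ee^{\|\eta\|^2/4}\le e^{\Phi_0/2}$.

Write $s=\eta+\Gamma^{1/2}\zeta$, where $\zeta$ is standard Gaussian and independent of the record. The ratio $\Lambda$ of posterior to prior density at $s$ satisfies
$$\ln\Lambda=\tfrac12\big(-\ln\det\Gamma+\|s\|^2-\|\zeta\|^2\big)\le\tfrac12\Phi_0+\tfrac12\|\eta\|^2+\eta^T\Gamma^{1/2}\zeta.$$
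Integrating out $\zeta$,
$$\mathbb E\Lambda^{1/4}\le e^{\Phi_0/8}\,\mathbb Ee^{(1/8+1/32)\|\eta\|^2}\le e^{\Phi_0}.$$
The left side equals the expectation of $\Lambda^{5/4}$ when $s$ and the record are drawn independently from their marginals. Under that product law, the conditional expectation of $\Lambda$ given $s$ and the leaf $A$ is $\gamma_s(A)/\gamma(A)$. Jensen's inequality completes the proof. □

The next lemma shows that power iteration makes exposure grow slowly.

**Lemma 4.4.** *Let $A$ be a faithful cell at depth $i\le\ell$ with $\Phi\le L$. Then its data have variance at least $0.99\rho m$ and no outliers. An APD split with $t'\in[t,T]$ iterations increases the exposure by an amount $X$ with*
$$\mathbb E\min(X,L)=O(L/n).$$
*The implied constant does not depend on $\kappa_0$.*

*Proof.* Let $\Pi$ project onto the span of the normals, let $Y$ project onto the code coordinates, and put $W=\sum_hw_he_h^T$. Both $P$ and $W$ send $e_h+w_h$ to $w_h$. Hence $P\Pi=W\Pi$, and
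$$\|Y\Pi\|_F^2\le\|W\|_F^2=\Phi\le L.$$

Let $M$ and $\hat M$ be the covariances of $\gamma(\cdot\mid A)$ and $\mu(\cdot\mid A)$. Membership in $A$ depends only on $\Pi\xi$, so $I-M=\Pi(I-M)\Pi$. Proposition 2.1 gives $0\preceq M\preceq I$. It follows that
$$\operatorname{tr}\big(Y(I-M)Y\big)\le L,\qquad\|Y(I-M)\|_F\le\sqrt L. \tag{5}$$
By faithfulness, the code coordinates alone give the data variance at least $\rho(m-L-1)\ge0.99\rho m$. So $\Delta_a^2\ge0.99R^2$, and (4) rules out outliers.

The data covariance is $C=\Sigma^{1/2}\hat M\Sigma^{1/2}$. In standard coordinates the new normal is
$$q=\Sigma^{1/2}C^{t'}g=\hat Bg,\qquad\hat B=(\Sigma\hat M)^{t'}\Sigma^{1/2}.$$
Put $B_h=(\Sigma M)^h\Sigma^{1/2}$. For $h\le T$ we have $\|B_h\|\le(1+1/T)^{T+1/2}\le3$. Expanding the product and using faithfulness,
$$\|\hat B-B_{t'}\|\le3\big((1+d^{-2})^T-1\big)\le6/d.$$

Let $Q$ project onto the decoy vectors orthogonal to $e_1,\dots,e_i$. Its rank is $n-L-i\ge n/2$. The next Gram–Schmidt step gives
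$$X=\frac{\|(P-W)q\|^2}{\|Qq\|^2}.$$

For the denominator, $Q\Sigma=Q\Sigma^{1/2}=QM=Q$, so $QB_{t'}=Q$. Therefore $\|Qq\|\ge\|Qg\|-6\|g\|/d\ge\sqrt n/2$, except with probability $e^{-\Omega(n)}$.

The numerator has expectation $\|(P-W)\hat B\|_F^2$. Since $\|\hat B\|\le4$, both $W\hat B$ and the matrix of the $L$ guide rows of $\hat B$ have Frobenius norm at most $4\sqrt L$. For the code rows, $YB_h=\rho YMB_{h-1}$, so (5) gives
$$\|YB_h\|_F\le\rho\big(\|YB_{h-1}\|_F+3\sqrt L\big),\qquad\|YB_0\|_F=\sqrt{\rho m}.$$
By (2),
$$\|YB_{t'}\|_F\le\sqrt{m\rho^{2t+1}}+3\sqrt L\le4\sqrt L.$$
Replacing $B_{t'}$ by $\hat B$ adds at most $1$. The numerator thus has expectation $O(L)$, and
$$\mathbb E\min(X,L)\le O(L/n)+Le^{-\Omega(n)}=O(L/n).\qquad\square$$

*Proof of Theorem 3.1, part 1.* Prune the APD tree from the root downward. Stop at a cell if it is unfaithful or has depth $\ell$. Otherwise examine its split, which is a hyperplane split by Lemma 4.4. If the split would raise the exposure above $L/50$, stop without applying it, and call the cell an *overflow* leaf.

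For every outcome, all leaves of the pruned tree have exposure at most $L/50$. By Lemmas 4.3 and 4.2(c), the unfaithful leaves have $\gamma$-measure at most $2/d$.

Next send an independent point $\xi\sim\gamma$ down the pruned tree, and add up $\min(X,L)$ over the splits examined on its path. Each vector $g$ is independent of the path to its node, so the expected sum is $O(\ell L/n)=O(L/\kappa_0)$. At an overflow leaf the sum exceeds $L/50$. Fix $\kappa_0$ large enough that, by Markov's inequality, overflow leaves have expected $\gamma$-measure at most $0.01$.

The other leaves are faithful depth-$\ell$ cells of the original tree, and have expected $\gamma$-measure at least $0.98$. Faithfulness and Lemma 4.4 give
$$\mathbb E\,VQ_\ell\ge0.98\cdot0.99\cdot0.99\,\rho m\ge0.9\,VQ_0.\qquad\square$$

### 4.3. PCA Trees

We now return to the original coordinates. For uniform $u\in U$, the signs $\omega_h$ of the coordinates are independent and uniform, and are independent of the magnitudes.

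**Lemma 4.5.** *For $i\le L$, the depth-$i$ cells of the PCA tree are obtained by fixing $\omega_1,\dots,\omega_i$.*

*Proof.* We use induction. A cell of this form with $i<L$ contains at least two labels, all equally frequent. By (4) it has no outliers.

By Lemma 4.2(b), the covariance of its first $i$ coordinates has norm at most $2(1-2/\pi)+O(d^{-4})<0.8$. A guide $h>i$ has variance $\sigma_h^2(1\pm d^{-5})$, and a decoy has variance $1\pm d^{-5}$. Consecutive terms of $\sigma_1^2,\dots,\sigma_L^2,1$ differ by at least $1/(2d^2)$. So among these guides and decoys, guide $i+1$ has strictly the largest variance, and that variance exceeds $1$.

*Case $i<a$.* The suffix $v$ is uniform. The entries of $\chi(v)$ are orthonormal functions of $v$, orthogonal to constants and to each single sign. Hence the code coordinates are uncorrelated with all the others, and have covariance $\rho\,\mathbb E[r_j^2]I\preceq0.51I$. Each coordinate $h\in\{i+1,\dots,n\}$ is also uncorrelated with all the others. The top eigenvalue is therefore simple, with the $(i+1)$st coordinate vector as eigenvector. The median split is by $\omega_{i+1}$.

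*Case $i\ge a$.* The prefix $j$ is now fixed. Rotate the code coordinates by $O_j^T$, and put $\lambda=\rho r_j^2\le0.51$ and $N=2^{i-a}$. After fixed sign changes, each coordinate is a positive function of the magnitudes times a product $\prod_{h\in F}\omega_h$ of unfixed signs. The covariance is block diagonal, with one block for each $F$ that occurs.

The block $F=\emptyset$ has norm below $0.8$, because its code coordinates are constant. Each decoy forms its own block. A block with $|F|\ge2$ consists of $N$ equal code coordinates, and has norm $\lambda N$.

Each remaining block consists of a guide $h>i$ and $N-1$ equal code coordinates. Its nonzero eigenvalues are those of
$$K_h=\begin{pmatrix}\sigma_h^2\,\mathbb Eu_h^2&\sigma_h\,\mathbb E|u_h|\sqrt{\lambda(N-1)}\\ \sigma_h\,\mathbb E|u_h|\sqrt{\lambda(N-1)}&\lambda(N-1)\end{pmatrix}.$$
Replacing $\mathbb Eu_h^2$ by $(\mathbb E|u_h|)^2>0.63$ gives a rank-one matrix that is $\preceq K_h$. Hence $\|K_h\|>0.63+\lambda(N-1)>\lambda N$. Also, $\|K_h\|$ is at least the variance of guide $h$.

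Both $\sigma_h^2\mathbb Eu_h^2$ and $\sigma_h\mathbb E|u_h|$ strictly decrease in $h$, and therefore so does $\|K_h\|$. This is immediate if $N=1$, and follows from the Perron–Frobenius theorem otherwise. The top eigenvalue of the cell is thus simple and belongs to the block of guide $i+1$, with a nonnegative eigenvector. The projection of a point onto that vector is $\omega_{i+1}$ times a positive number. The median split is again by $\omega_{i+1}$. □

*Proof of Theorem 3.1, part 2.* At depth $L$ each cell has one label, so $VQ_L\le8n$. By (2), this is $O(\kappa_0\ell/H)\,VQ_0$. □

### 4.4. RP Trees

*Proof of Theorem 3.1, part 3.* For a cell $A\subseteq S$, let $A_z$ be its points with label $z$, and define
$$\Psi(A)=\frac1{|S|}\sum_z\sqrt{|A_z|\,|A\setminus A_z|}.$$
This vanishes if $A$ has only one label, so suppose it has at least two. Say that a split *isolates* $z$ if the fractions of $A_z$ and of $A\setminus A_z$ sent to the first child differ by at least $0.2$. If these fractions are $\alpha$ and $\beta$, the split multiplies the term of $z$ by
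$$\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\le\sqrt{1-(\alpha-\beta)^2}.$$
This factor is always at most $1$, and is at most $0.98$ when $z$ is isolated. We claim that every label present, with at most one exception, is isolated with probability at least $0.45$.

Suppose first that the split is by a sphere. By (4), one label holds more than 74% of the cell. Its points are within $0.3R$ of the mean, and all other points are farther than $0.6R$. The inner child contains at least half the cell and only this label. So every other label is isolated.

Now suppose the split is by projection onto $g$, and fix two labels. Their centers project at least $R/10$ apart with probability at least $0.91$. By Chebyshev's inequality, a given point projects $R/20$ or more from its own center with probability at most $4\cdot10^{-4}$. By Markov's inequality, with probability at least $0.9$ there are two disjoint open intervals, each containing 90% of one label.

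In that event, one of the two labels has 90% of its points in a single child. Almost surely neither child has more than $2/3$ of the cell, so this label is isolated. The isolation probabilities of any two labels therefore sum to at least $0.9$, which proves the claim.

By subadditivity of the square root, any one term of $\Psi(A)$ is at most the sum of the others. Hence the total $\Psi$ over a level shrinks in expectation by a factor $1-\frac12\cdot0.45\cdot0.02$ at each step. It starts below $2^{L/2}$, so its expectation after $\kappa L$ levels is at most $2^{-L}$.

Finally, the first $n$ coordinates contribute at most $8n$ to the error. The code coordinates contribute at most $R^2$ times the probability that two points of the same cell have different labels, and this probability is at most $\Psi$. Thus $\mathbb E\,VQ_{\kappa L}\le8n+R^22^{-L}\le9n$. □

## 5. A Matching Upper Bound

We now prove Theorem 3.2. Scale the data so that $\Delta(S)=1$. Within a cell, let $x$ be a uniform point, with the origin at the mean of the cell. Then $\|x\|\le1$. Define
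$$\tau^2=\sup_{\theta>0}\theta^2\,\mathbb P\big[\|C^tx\|>\theta\big],$$
which is positive if the cell has at least two points. Having drawn $p=C^tg$, the rule tosses a fair coin to choose between two thresholds for $p\cdot x$:

1. **Greedy:** the threshold that reduces the variance most.
2. **Random:** $\tau g_0$, where $g_0\sim N(0,1)$ is independent of $g$.

The greedy threshold makes progress when $\tau$ is large. When $\tau$ is small, the random one reveals information about the optimal clustering.

**Lemma 5.1.** *The greedy threshold reduces the variance by at least $\tau^{1/t}/(200t)$ in expectation.*

*Proof.* Splitting off a subset $E$ containing a fraction $\alpha$ of the cell reduces the variance by $\|\mathbb E[x1_E]\|^2/(\alpha(1-\alpha))$. Cutting at $\theta$ or at $-\theta$ therefore gains at least $\theta^2\,\mathbb P_x[|p\cdot x|>\theta]/(2\|p\|^2)$.

Fix $x$ with $\|C^tx\|>\theta$. With probability at least $0.3-0.1$ over $g$, both $|p\cdot x|>\theta$ and $\|p\|^2\le10\operatorname{tr}C^{2t}$. Optimizing over $\theta$, the expected gain is at least $\tau^2/(100\operatorname{tr}C^{2t})$.

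By Hölder's inequality in an eigenbasis of $C$, we have $x^TC^{2t-1}x\le\|C^tx\|^{2-1/t}\|x\|^{1/t}$. Integrating the tail bound $\min(1,\tau^2/\theta^2)$ then gives
$$\operatorname{tr}C^{2t}=\mathbb E\,x^TC^{2t-1}x\le\mathbb E\|C^tx\|^{2-1/t}\le2t\,\tau^{2-1/t}.\qquad\square$$

Fix $2^L$ optimal centers in the convex hull of $S$, and let $Z=Z(x)$ be a center nearest to $x$. Call a cell *active* if its variance is at least $\mathbb E\|x-Z\|^2+\varepsilon$. Put $\delta=\varepsilon^4/6400$.

**Lemma 5.2.** *In an active cell, the random threshold reduces the conditional entropy of $Z$, in nats, by at least*
$$\frac\delta2\min\big\{1,\ \tau^{-2}(\delta/d)^{2t}\big\}$$
*in expectation.*

*Proof.* Define
$$w(x)=\frac{\tau}{\sqrt{\tau^2+\|C^tx\|^2}},\qquad B=\operatorname{Cov}\big(\mathbb E[wx\mid Z]\big),\qquad\beta=\operatorname{Var}\big(\mathbb E[w\mid Z]\big).$$
Let $\varsigma=\operatorname{sign}(g\cdot C^tx-\tau g_0)$ be the side of the cut. For a fixed cut, the entropy reduction is the mutual information between $\varsigma$ and $Z$. By Pinsker's inequality it is at least $\frac12\operatorname{Var}(\mathbb E[\varsigma\mid Z])$. For fixed $x$,
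$$\mathbb E_{g,g_0}\big[\varsigma\,(g,g_0)\big]=\sqrt{2/\pi}\;w(x)\,(\tau^{-1}C^tx,\,-1).$$
For each value of $Z$, apply Bessel's inequality to $\mathbb E_x[\varsigma\mid Z]-\mathbb E_x\varsigma$, with the coordinates of $(g,g_0)$ as the orthonormal system. This shows that the expected reduction is at least
$$\frac1\pi\big(\tau^{-2}\operatorname{tr}(C^{2t}B)+\beta\big). \tag{6}$$

Let $x'$ be an independent copy of $x$, and put $G=(Z(x)-Z(x'))\cdot(x-x')$. Then $G\le1$, and $G\ge0$ because each point uses its nearest center. The cell is active, so
$$\mathbb EG=2\operatorname{tr}\operatorname{Cov}(x,Z)\ge\operatorname{tr}C-\mathbb E\|x-Z\|^2\ge\varepsilon.$$
By the definition of $\tau$, we have $w(x)^2\ge\varepsilon/5$ except with probability $\varepsilon/4$. Hence $\mathbb E[w(x)w(x')G]\ge\varepsilon^2/10$. Expand this with $\tilde Z=Z-\mathbb EZ$, and apply Cauchy–Schwarz using $\|\tilde Z\|,\|x\|,w\le1$:
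$$\frac{\varepsilon^2}{20}\le\mathbb E[w]\,\mathbb E[\tilde Z\cdot wx]-\mathbb E[w\tilde Z]\cdot\mathbb E[wx]\le\sqrt{\operatorname{tr}B}+\sqrt\beta.$$

So $\beta\ge4\delta$ or $\operatorname{tr}B\ge4\delta$. In the first case (6) proves the lemma. In the second, note that $B\preceq\mathbb E[w^2xx^T]\preceq C$. By the dimension assumption, the eigenvalues of $C$ below $\delta/d$ sum to at most $2\delta$. Thus $B$ has trace at least $2\delta$ on the remaining eigenspaces, and $\operatorname{tr}(C^{2t}B)\ge2\delta(\delta/d)^{2t}$. Again (6) proves the lemma. □

*Proof of Theorem 3.2.* Consider the potential
$$VQ+\frac1L\,(\text{entropy of }Z\text{ given the cell}).$$
It is nonnegative, starts below $2$, and neither term increases under a split.

Take an active cell. If $\tau^{1/t}\ge\delta/H$, apply Lemma 5.1. Otherwise apply Lemma 5.2, using $(H/d)^{2t}=L/H\le1$. In both cases the expected drop in potential is at least $\delta/(400tH)$ times the fraction of the data in the cell.

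Hence among the first $\lceil800tH/(\delta\varepsilon)\rceil$ levels there is one where the expected fraction of data in active cells is at most $\varepsilon$. At that level, active and inactive cells each contribute at most $\varepsilon$ to $\mathbb E\,VQ-\mathrm{OPT}_L$. Further splits cannot increase the error. □

## 6. Conclusion

The performance of an APD tree need not lie between that of the RP and PCA trees. For fixed $t$ and the best threshold rule, matching $L$ levels of a PCA tree takes $\Theta(d^{2t/(2t+1)}L^{1/(2t+1)})$ levels in the worst case, and the exponent of $d$ grows with each iteration. The lower bound applies to the original median algorithm. The upper bound uses other thresholds, and we have not determined whether median splits attain it.
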